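# Inapproximability of Size-Bounded Community Search: Minimum Degree k versus 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Size-bounded community search (SCS) asks for a connected subgraph that contains a query vertex, has between $\ell$ and $h$ vertices, and has the largest possible minimum degree. Yao and Chang proved that computing the optimum exactly is NP-hard. We show that, for every fixed $k\ge 3$, it is NP-hard under randomized reductions even to tell whether the optimum is at least $k$ or at most $2$. This holds for $\ell=1$, on graphs of maximum degree at most $2k-1$, and even if $h$ may be exceeded by any constant factor. For $\ell=1$, minimum degree $2$ can be attained in polynomial time whenever it is feasible. Assuming the Unique Games Conjecture, a proof of which was announced in 2026, we lower the maximum degree to $k+1$. Under that conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best approximation ratio for $\ell=1$ and maximum degree $\Delta\ge4$ is therefore exactly $(\Delta-1)/2$. With neither randomness nor the conjecture, we show that SCS is NP-hard to approximate within $(\log n)^c$ for every constant $c$.

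## 1 INTRODUCTION

A community search query names a vertex of a network and asks for a well-connected group around it. Following Sozio and Gionis [20], the quality of a group is often measured by its minimum degree. If groups of any size are allowed, peeling low-degree vertices finds the best one. Applications such as team formation, however, prescribe the size. This led Yao and Chang [22] to the *size-bounded community search* (SCS) problem, in which the group must have between $\ell$ and $h$ members.

Yao and Chang proved that SCS is NP-hard [22, Theorem 2.1] and designed an exact branch-and-bound algorithm. Their reduction from the clique problem separates minimum degree $k$ from $k-1$, where $k$ is part of the input. It leaves open whether a fast algorithm can come close to the optimum. It also leaves open whether the problem becomes easy when degrees are small.

In this paper, we answer both questions negatively. Fix any $k\ge3$, and suppose that a community of minimum degree $k$ is promised to exist. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can always find one of minimum degree $3$.

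The difficulty is that minimum degree $3$ forces very little, since a selected vertex may ignore all but three of its neighbors. We overcome this with two gadgets. A *spreader* is a tree in which any choice of two children per selected node still reaches a fixed fraction of a given collection of tests. An *anchor* is a graph that no subgraph of minimum degree $3$ can enter without using a fixed fraction of its vertices. Spreaders force a community to face many tests, and anchors charge it for each distinct answer that it gives.

**Contributions.** We prove the following results.

- For every fixed $k\ge3$, distinguishing optimum at least $k$ from optimum at most $2$ is NP-hard under randomized reductions, on graphs of maximum degree at most $2k-1$. Under randomized quasi-polynomial reductions, and without the degree bound, $k$ can be $2^{(\log n)^{1/2-\varepsilon}}$ (Theorem 2.1).
- Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for $\ell=1$ and maximum degree $\Delta$ is exactly $(\Delta-1)/2$, for every fixed $\Delta\ge4$ (Theorem 2.2).
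- Assuming only $\mathrm P\ne\mathrm{NP}$, no polylogarithmic ratio is achievable (Theorem 2.3).

**Related Works.** The closest result is the exact NP-hardness theorem of [22]. Faster exact search is studied in [11]. Li et al. [10] study the dual task of finding the smallest subgraph of minimum degree $k$ around the query. For that task without a query vertex, Amini et al. [2] rule out constant-factor approximation of the *size* for each $k\ge3$, unless $\mathrm P=\mathrm{NP}$. Their result keeps the degree requirement exact, whereas we relax the size and the degree together.

SCS is also related to the densest $k$-subgraph problem. Manurangsi [12] proved hardness within $n^{1/(\log\log n)^{O(1)}}$ for that problem under the Exponential Time Hypothesis, and this transfers to SCS by adding a universal vertex. His factor is larger than ours, but it needs an exponential-time assumption and does not bound the optimum of negative instances by a constant. Rashkovits [18] recently derived NP-hardness of densest $k$-subgraph for some constant factor from results announced in 2026.

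Several of our ingredients come from earlier work. Anderson and Mayr [3] simulated monotone circuits by minimum-degree constraints, and Alekhnovich et al. [1] encoded Label Cover by monotone formulas. Our spreaders adapt Valiant's random majority formulas [21]. Our anchors use the standard counting argument for small subgraphs of random regular graphs (see [7]). The noise step and influence decoding of Section 5 follow Khot et al. [9]. Similar tests are used for small-set expansion in [17], but we do not assume the Small-Set Expansion Hypothesis.

## 2 PRELIMINARIES

The input graph $G$ is simple and undirected, and has $n$ vertices. We write $[m]=\{1,\dots,m\}$. Logarithms are in base $2$ unless indicated otherwise.

**Problem Definition** (SCS [22]). The input is a graph $G$, a vertex $q$, and integers $1\le\ell\le h$. A *community* is a connected subgraph containing $q$. It is *feasible* if its number of vertices lies in $[\ell,h]$. The goal is to find a feasible community of largest minimum degree.

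An algorithm has *ratio* $r$ if its output always has minimum degree at least $1/r$ times the optimum. We denote the optimum for $\ell=1$ by $\mathrm{OPT}(G,q,h)$. All our hard instances have $\ell=1$, so the lower bounds apply to the general problem.

*Definition 2.1 (Gap Problem).* Given $(G,q,h)$, the problem $\mathrm{Gap}(k,s,C)$ is to distinguish

$$\text{YES: }\ \mathrm{OPT}(G,q,h)\ge k\qquad\text{from}\qquad\text{NO: }\ \mathrm{OPT}(G,q,Ch)\le s .$$

Our randomized reductions start from 3SAT and produce an instance of the correct type with probability at least $2/3$. When such a reduction runs in polynomial time, a polynomial-time algorithm for the gap problem gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 2.1.**

*(a) For all fixed integers $k\ge3$ and $C\ge1$, $\mathrm{Gap}(k,2,C)$ is NP-hard under randomized polynomial-time reductions, even on graphs of maximum degree at most $2k-1$.*

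*(b) Fix $\varepsilon\in(0,1/2)$ and let $K=2^{(\log n)^{1/2-\varepsilon}}$. Then $\mathrm{Gap}(K,2,K)$ has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

The next theorem uses the Unique Games Conjecture (UGC) of Khot [8], stated in Section 5. A proof of the conjecture is given in the preprint [16]. We have not verified that proof, so we keep UGC as an explicit hypothesis.

**Theorem 2.2.** *Assume UGC. Then Theorem 2.1(a) holds even on graphs in which every degree is $k$ or $k+1$. Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every fixed $\Delta\ge4$ the best polynomial-time ratio for SCS with $\ell=1$ on graphs of maximum degree at most $\Delta$ is exactly $(\Delta-1)/2$.*

**Theorem 2.3.** *Fix $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a community with at most $(\log n)^c\,h$ vertices and minimum degree at least $\mathrm{OPT}(G,q,h)/(\log n)^c$.*

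## 3 A BASELINE APPROACH

We first give the elementary algorithm that our lower bounds match.

**Lemma 3.1.** *For $\ell=1$, a feasible community of minimum degree at least $\min\{\mathrm{OPT}(G,q,h),2\}$ can be found in polynomial time. On graphs of maximum degree at most $\Delta$, where $\Delta\ge3$, ratio $(\Delta-1)/2$ is achievable for $\ell=1$.*

*Proof.* For each neighbor $v$ of $q$, work in $G-q$ and choose a vertex $y$ minimizing the distance from $v$ to $y$ plus the length of a shortest cycle through $y$. Let $w(v)$ be this minimum. If it is finite, let $L(v)$ be the union of the corresponding path and cycle, which has at most $w(v)$ vertices. Consider the following candidates:

- a shortest cycle through $q$, if there is one;
- the subgraph induced by $\{q\}\cup L(v_1)\cup L(v_2)$, for distinct neighbors $v_1,v_2$ of $q$ with finite $w(v_1),w(v_2)$.

Every candidate is a community of minimum degree at least $2$.

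Let $H$ be any community of minimum degree at least $2$. If $q$ lies on a cycle of $H$, the first candidate is no larger than $H$. Otherwise, take two components $H_1,H_2$ of $H-q$. Each $H_i$ contains exactly one neighbor $v_i$ of $q$ in $H$. Within $H_i$, the vertex $v_i$ has degree at least $1$ and all other vertices have degree at least $2$, so $H_i$ contains a cycle. This cycle and a shortest path to it give $w(v_i)\le|V(H_i)|$. Hence some candidate is again no larger than $H$.

We return the smallest candidate if it has at most $h$ vertices. If there is no such candidate, the optimum is at most $1$, and an edge at $q$ or the vertex $q$ alone is optimal.

Finally, the optimum equals $\Delta$ exactly when the component of $q$ is $\Delta$-regular and has at most $h$ vertices. We test this first. In all other cases the optimum is at most $\Delta-1$, which gives the ratio. □

**Limitations of the Baseline Approach.** Apart from the regular case, this algorithm never tries to exceed minimum degree $2$. The next two sections show that, under the stated assumptions, no efficient algorithm has a better worst-case guarantee.

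## 4 A FORMULA-BASED REDUCTION

In this section we prove Theorem 2.1. Section 4.1 turns formulas into graphs, Section 4.2 constructs spreaders, and Section 4.3 encodes Label Cover as a formula. Section 4.4 combines them. Throughout, $k>s\ge2$ are integers. Only $s=2$ is needed before Section 6.

*Definition 4.1 (Formula).* A *formula* $F$ is a rooted tree with $|F|$ nodes, each of which is an *input* or a *gate*. An input has no children and carries a variable. Given a set $A$ of variables and an integer $j\ge1$, an input is *$j$-true under $A$* if its variable belongs to $A$. A gate is $j$-true if at least $j$ of its children are $j$-true. The formula is $j$-true if its root is.

### 4.1 Anchoring Techniques

*Definition 4.2 (Anchor).* Let $X$ be a simple $k$-regular bipartite graph with sides $P,Q$ of size $M$. Call a nonempty set $Z\subseteq P\cup Q$ *supported* if each vertex of $Z\cap P$ has at least $s$ neighbors in $Z$, and each vertex of $Z\cap Q$ has at least $s+1$. We call $X$ a *$(k,s,\Lambda)$-anchor* if every supported set has at least $M/\Lambda$ vertices.

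Given a formula $F$ and an anchor $X$ with $M>k|F|$, we build a graph $G(F,X)$ as follows.

1. Take $k$ disjoint copies of $F$ and join their roots to a new vertex $q$.
2. For each variable $x$ occurring in $F$, add a copy $X_x$ of $X$.
3. Identify the inputs that carry $x$, over all $k$ copies of $F$, with distinct vertices on the $P$-side of $X_x$.

The vertex $q$ has degree $k$, each anchor vertex has degree $k$ or $k+1$, and a gate with $p$ children has degree $p+1$.

**Lemma 4.1** (From Formulas to Communities). *Let $X$ be a $(k,s,\Lambda)$-anchor with $M>k|F|$. Let $G=G(F,X)$, let $\kappa\ge1$ be an integer, and let $h=3M\kappa$.*

*(i) If $F$ is $(k-1)$-true under some set of at most $\kappa$ variables, then $\mathrm{OPT}(G,q,h)\ge k$.*

*(ii) If $F$ is not $s$-true under any set of at most $3C\Lambda\kappa$ variables, then $\mathrm{OPT}(G,q,Ch)\le s$.*

*Proof.* (i) Let $A$ be such a set. Select $q$, every gate that is $(k-1)$-true together with all its ancestors in its copy of $F$, and all anchors $X_x$ with $x\in A$. The vertex $q$ keeps its $k$ neighbors. A selected gate keeps its parent and at least $k-1$ children. A selected anchor vertex keeps its $k$ neighbors in the anchor. At most $M+2M\kappa\le h$ vertices are selected, so the component of $q$ in the selected subgraph is the required community.

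(ii) Suppose that a community $H$ has at most $Ch$ vertices and minimum degree at least $s+1$. Let $A$ consist of the variables whose anchors meet $H$. Every input in $H$ is $s$-true under $A$, and every gate in $H$ has at least $s$ children in $H$. By induction on height, all gates in $H$ are $s$-true. Since $q$ has a neighbor in $H$, the formula $F$ is $s$-true under $A$.

A vertex on the $P$-side of an anchor has at most one neighbor outside that anchor, and a vertex on the $Q$-side has none. Thus $V(H)\cap V(X_x)$ is supported for every $x\in A$. It follows that $|A|M/\Lambda\le Ch=3CM\kappa$, so $|A|\le3C\Lambda\kappa$. This is a contradiction. □

We obtain anchors from permutations $\sigma_1,\dots,\sigma_k$ of $[m]$. Let $P$ and $Q$ be copies of $[m]\times\mathbb Z_k$, and join $(p,i)\in P$ to $(\sigma_j(p),i+j)\in Q$ for every $j\in[k]$. The resulting graph $X(\sigma)$ is simple and $k$-regular, with $M=km$. For $S,T\subseteq[m]$, put

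$$e(S,T)=|\{(p,j)\in S\times[k]:\sigma_j(p)\in T\}|.$$

Suppose that $Z$ is supported, and let $S$ and $T$ be the sets of first coordinates of $Z\cap P$ and $Z\cap Q$. The edges at any one vertex use distinct indices $j$, so

$$e(S,T)\ge s|S|,\qquad e(S,T)\ge(s+1)|T|,\qquad |Z|\ge|S|+|T|>0. \tag{1}$$

**Lemma 4.2** (Random Anchors). *For independent uniform permutations, $X(\sigma)$ is a $(k,2,2^{36}k^7)$-anchor with probability at least $6/7$.*

*Proof.* For $s=2$ and $z=|S|+|T|$, (1) gives

$$e(S,T)\ge\tfrac35\cdot2|S|+\tfrac25\cdot3|T|=6z/5.$$

It suffices to exclude such pairs $(S,T)$ for $1\le z\le m/(2^{36}k^6)$.

Fix such a $z$ and let $i=\lceil6z/5\rceil$. There are $\binom{2m}{z}\le(2\mathrm em/z)^z$ pairs $(S,T)$. For each, there are at most $\binom{kz}{i}\le(\mathrm ek)^i$ ways to choose $i$ elements $(p,j)$ of $S\times[k]$. All the chosen elements satisfy $\sigma_j(p)\in T$ with probability at most $(|T|/m)^i\le(z/m)^i$. Since $\mathrm ekz\le m$, the failure probability for this $z$ is at most

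$$\Big(\frac{2\mathrm em}{z}\Big)^{z}\Big(\frac{\mathrm ekz}{m}\Big)^{6z/5}=\Big(\frac{32\,\mathrm e^{11}k^6z}{m}\Big)^{z/5}\le8^{-z},$$

where we used $32\,\mathrm e^{11}<2^{21}$. The sum over $z\ge1$ is at most $1/7$. □

### 4.2 Spreading Techniques

*Definition 4.3 (Spreader).* A *$(k,s,\theta)$-spreader* on $m$ variables is a formula over $[m]$ in which every gate has exactly $k$ children, and which is not $s$-true under any set of at most $\theta m$ variables.

We write $\mathrm{Spr}(F_1,\dots,F_m)$ for the formula obtained from a spreader by replacing each input carrying $i$ with a fresh copy of $F_i$.

**Lemma 4.3.** *Fix a set of variables, and let $F=\mathrm{Spr}(F_1,\dots,F_m)$.*

*(i) If $F$ is $s$-true, then more than $\theta m$ of the $F_i$ are $s$-true.*

*(ii) If all the $F_i$ are $(k-1)$-true, then so is $F$. When $s=2$, it suffices that at least $(1-\theta)m$ of them are.*

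*Proof.* Part (i) and the first claim of (ii) follow from the definition. For the last claim, let $B$ be the set of indices $i$ for which $F_i$ is not $(k-1)$-true. A gate with $k$ children fails to be $(k-1)$-true exactly when at least two of its children fail. Hence $F$ fails exactly when the spreader is $2$-true under $B$, which is impossible if $|B|\le\theta m$. □

**Lemma 4.4** (Random Spreaders). *Let $\theta=1/(2k^2)$ and $m^*\ge2$. In time $(m^*)^{O(\log k)}$ one can sample a formula over $[m]$ for each $m\le m^*$ such that, with probability at least $7/8$, all of them are $(k,2,\theta)$-spreaders.*

*Proof.* Take the complete $k$-ary tree of depth $t=\lceil\log(2m^*+3)\rceil$, and give its leaves independent uniform variables from $[m]$. Fix $B\subseteq[m]$ with $|B|\le\theta m$. Let $p_i$ be the probability that a node of height $i$ is $2$-true under $B$. Then $k^2p_0\le1/2$ and $p_{i+1}\le\binom k2p_i^2$. Thus $k^2p_{i+1}\le(k^2p_i)^2$, and so $p_t\le2^{-2^t}$. A union bound over $m$ and $B$ gives failure probability at most $m^*2^{m^*}2^{-2m^*-3}\le1/8$. □

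We also need disjunctions. Let $\mathrm{OR}(F_1,\dots,F_r)$ be a gate whose children are the roots of $k-1$ copies of each $F_i$. It is $(k-1)$-true if some $F_i$ is, and it is $s$-true only if some $F_i$ is. For $r=0$ it is a childless gate and is never true. A binary tree of two-argument disjunctions has the same two properties, and its new gates have at most $2k-2$ children. We call this the *binary form* of OR.

### 4.3 Encoding Label Cover

A Label Cover instance consists of a bipartite multigraph $(U,W,E)$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u_e,w_e)$. A labeling $\chi:U\cup W\to\Sigma$ satisfies $e$ if $\pi_e(\chi(u_e))=\chi(w_e)$. The *value* is the largest fraction of edges that one labeling satisfies. We use two known results.

**Fact 4.5.**

*(a) (PCP theorem and parallel repetition [4, 5, 19].) There is a constant $c_1>0$ such that, for every integer $r\ge1$, a 3SAT instance of size $N$ can be mapped in time $N^{O(r)}$ to a Label Cover instance with $|\Sigma|=2^{O(r)}$. Its value is $1$ if the input is satisfiable, and at most $2^{-c_1r}$ otherwise.*

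*(b) ([6, Corollary 1.4], building on [13].) For every constant $c_2>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c_2}$ for instances of size $N$ with $|\Sigma|\le N$.*

We may assume that no vertex is isolated and that all vertices of $U$ have the same degree. To arrange the latter, replace each $u\in U$ by $\deg(u)$ copies, and give each copy $|E|$ edges by running cyclically through the edges of $u$. Value $1$ is preserved. A copy uses each edge of $u$ at most $2|E|/\deg(u)$ times. Giving $u$ the label of its best copy therefore shows that the value at most doubles.

Introduce a variable $x_{u,a}$ for each $u\in U$ and $a\in\Sigma$. Let $E(w)$ be the set of edges at $w$. Using $(k,s,\theta)$-spreaders, define

$$F_w=\mathop{\mathrm{OR}}_{b\in\Sigma}\ \mathop{\mathrm{Spr}}_{f\in E(w)}\ \mathop{\mathrm{OR}}_{a:\,\pi_f(a)=b}\ x_{u_f,a},\qquad F=\mathop{\mathrm{Spr}}_{e\in E}F_{w_e}.$$

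**Lemma 4.6.** *If the instance has value $1$, then $F$ is $(k-1)$-true under a set of $|U|$ variables. If $F$ is $s$-true under a set of at most $L|U|$ variables, then the value is at least $\theta^4/(4L)$.*

*Proof.* Given a labeling $\chi$ satisfying all edges, take $A=\{x_{u,\chi(u)}:u\in U\}$. The argument $b=\chi(w)$ makes each $F_w$ $(k-1)$-true, so $F$ is $(k-1)$-true.

Conversely, let $F$ be $s$-true under $A$, where $|A|\le L|U|$. Put $A_u=\{a:x_{u,a}\in A\}$. By Lemma 4.3(i), more than $\theta|E|$ edges end at vertices $w$ for which $F_w$ is $s$-true. Each such $w$ has a label $b_w$ such that more than a $\theta$ fraction of the edges $f\in E(w)$ satisfy $b_w\in\pi_f(A_{u_f})$. Call these edges *covered*. There are more than $\theta^2|E|$ of them.

At most a $\theta^2/2$ fraction of the vertices $u$ have $|A_u|>2L/\theta^2$. By regularity, these vertices carry at most $\theta^2|E|/2$ edges. Label $w$ by $b_w$ and $u$ by a uniform element of $A_u$, choosing arbitrarily where these are undefined. Each remaining covered edge is satisfied with probability at least $\theta^2/(2L)$. The expected fraction of satisfied edges is therefore at least $\theta^4/(4L)$. □

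### 4.4 Putting the Reduction Together

Apply Lemmas 4.1 and 4.6 with $\kappa=|U|$ and $L=3C\Lambda$. A Label Cover instance of value $1$ becomes a YES instance of $\mathrm{Gap}(k,s,C)$. An instance of value at most $\delta$ becomes a NO instance, provided that

$$\delta<\frac{\theta^4}{12C\Lambda}. \tag{2}$$

*Proof of Theorem 2.1.* Take $s=2$, $\theta=1/(2k^2)$ and $\Lambda=2^{36}k^7$. By Fact 4.5(a), condition (2) holds with $r=O(\log(Ck))$. Sample the spreaders by Lemma 4.4, and sample one anchor by Lemma 4.2 with $m=|F|+1$. The total failure probability is at most $1/8+1/7<1/3$.

For (a), the numbers $k$, $r$ and $|\Sigma|$ are constants. Use the binary form of OR, which costs a constant factor in size. The formula nests only two spreaders, so the reduction takes polynomial time. All degrees are at most $\max\{k+1,2k-1\}=2k-1$.

For (b), choose an integer $a$ with $a/(2a+1)>1/2-\varepsilon$. For a 3SAT instance of size $N$, take $C=k=2^{\lceil(\log N)^a\rceil}$ and use single gates for OR. The Label Cover instance has size $N^{O(\log k)}$. Hence both $n$ and the running time are at most

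$$N^{O(\log^2k)}=2^{O((\log N)^{2a+1})}.$$

For large $N$ this gives $k\ge2^{(\log n)^{1/2-\varepsilon}}=K$. An algorithm for $\mathrm{Gap}(K,2,K)$ therefore decides the instances produced. □

## 5 THE EXACT THRESHOLD FOR BOUNDED DEGREE

In this section we prove Theorem 2.2. Only the OR gates above have degree larger than $k+1$, so we need a formula made of spreaders alone. Such a formula cannot pick one label in a single step. Instead, we begin with all labels available and discard a small random fraction at each step. Lemma 4.3(ii) tolerates this loss.

### 5.1 Unique Games and Noise

A *unique game* consists of a bipartite graph $(V,E)$ without isolated vertices, a label set $[R]$, and a permutation $\pi_d$ of $[R]$ for each arc $d$. Here each edge gives two opposite arcs, which carry inverse permutations, and $\vec E$ denotes the set of arcs. A labeling $\chi$ satisfies $d=(v,w)$ if $\pi_d(\chi(v))=\chi(w)$. The value is the largest fraction of arcs that one labeling satisfies. The tail and the head of a uniform arc both have distribution $\nu(v)=\deg(v)/|\vec E|$.

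**UGC** [8, 16]. *For all $\xi,\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish unique games on $[R]$ of value at least $1-\xi$ from those of value at most $\delta$.*

Let $\Omega$ be a finite set with the uniform measure. A *$\rho$-noisy copy* of $x\in\Omega^R$ keeps each coordinate independently with probability $\rho$ and otherwise resamples it uniformly. For $g:\Omega^R\to[0,1]$, let $T_\rho g(x)$ be the expectation of $g$ at a $\rho$-noisy copy of $x$. Let $g=\sum_{S\subseteq[R]}g^{=S}$ be the Efron–Stein decomposition, and define

$$\mathrm{Inf}_a^{\le D}(g)=\sum_{S\ni a,\ |S|\le D}\|g^{=S}\|_2^2 .$$

These influences are convex in $g$, each is at most $1$, and their sum over $a$ is at most $D$ [15].

**Fact 5.1** ([14, Theorem 4.4]). *For every finite $\Omega$, $\rho\in(0,1)$ and $\zeta>0$, there are $\tau\in(0,1)$ and $D\ge1$ with the following property. For every $R$, if $g:\Omega^R\to[0,1]$ has $\mathrm{Inf}^{\le D}_a(g)\le\tau$ for all $a$, then*

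$$\|T_\rho g\|_2^2\le(\mathbb Eg)^{2/(1+\rho^2)}+\zeta .$$

The left side is the noise stability of $g$ at correlation $\rho^2$. The cited theorem bounds it, up to $\zeta$, by the stability of a Gaussian half-space of measure $\mathbb Eg$. Gaussian hypercontractivity [15] bounds the latter by $(\mathbb Eg)^{2/(1+\rho^2)}$.

### 5.2 The Formula

Fix $k\ge3$ and $L\ge1$. We choose constants in the following order.

1. Let $\theta=1/(2k^2)$, $\rho=1-\theta/2$, $\gamma=(1+\rho^2)/2<1$, and $c_0=(\theta^2/8)^{\gamma/(1-\gamma)}$.
2. Choose an integer $J\ge1$ with $\theta^{\gamma^J}\ge\sqrt\rho$. Put $\alpha_j=\theta(\theta/4)^j$.
3. Choose an integer $t\ge1$ with $\theta\alpha_Jc_0\,\rho^{-t/2}>L$. Let $\Omega=\{0,\dots,4k^2-1\}^t$.
4. Put $\mu_0=\theta^t$ and $\mu_{j+1}=(\theta^2\mu_j/8)^\gamma$. Let $\zeta=\frac{\theta^2}{16}\min_{j\le J}\mu_j$, and take $\tau,D$ from Fact 5.1.
5. Let $\xi=\theta(\theta/3)^J$ and $\delta=\alpha_J\tau^2/(32D)$. Take $R$ from UGC.

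Unrolling the recurrence gives

$$\mu_J=\theta^{t\gamma^J}(\theta^2/8)^{\gamma+\dots+\gamma^J}\ge c_0\,\rho^{t/2}. \tag{3}$$

An element of $\Omega$ is a string of $t$ digits. Call a string *live* if none of its digits is $0$. Since $1/(4k^2)=\theta/2$, a $\rho^t$ fraction of $\Omega$ is live.

Given a unique game, consider the following random process. States at different steps are regarded as distinct.

- **Start.** Choose a uniform arc. Move to $(v,x)$, where $v$ is its tail and $x$ consists of $R$ empty strings.
- **Drawing ($t$ steps).** Append an independent uniform digit to each of the $R$ strings. After these steps, $x\in\Omega^R$.
- **Walking ($J$ steps).** From $(v,x)$, choose a uniform arc $d=(v,w)$ leaving $v$ and a $\rho$-noisy copy $y$ of $x$. Move to $(w,y^d)$, where $(y^d)_{\pi_d(a)}=y_a$.
- **End.** From $(v,x)$, choose a uniform arc $d$ leaving $v$ and move to the final state $(d,x)$.

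Each step is a uniform choice from a list of $O(|E|)$ successors, with repetitions allowed. Our variables are the final states, which form the set $\vec E\times\Omega^R$. For a final state $z$, let $F_z$ be an input carrying $z$. For any other state $z$ with successor list $z_1,\dots,z_m$, let $F_z=\mathrm{Spr}(F_{z_1},\dots,F_{z_m})$, using a $(k,2,\theta)$-spreader.

Let $F$ be the formula of the initial state, and let $\kappa=\rho^t|\vec E||\Omega|^R$, which is an integer. The process has a constant number of steps. With the spreaders of Lemma 4.4, $F$ therefore has polynomial size, and each of its gates has exactly $k$ children.

### 5.3 Completeness

**Lemma 5.2.** *If the game has value at least $1-\xi$, then $F$ is $(k-1)$-true under a set of $\kappa$ variables.*

*Proof.* Let $\chi$ be an optimal labeling. Let $A$ consist of the final states $(d,x)$ such that $x_{\chi(v)}$ is live, where $v$ is the tail of $d$. Then $|A|=\kappa$.

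Set $\Gamma_J=V$. For $j<J$, let $\Gamma_j$ consist of the vertices for which at most a $\theta/2$ fraction of the outgoing arcs are violated by $\chi$ or end outside $\Gamma_{j+1}$. Markov's inequality gives

$$\nu(V\setminus\Gamma_j)\le\frac2\theta\big(\xi+\nu(V\setminus\Gamma_{j+1})\big).$$

By backward induction, $\xi+\nu(V\setminus\Gamma_j)\le(3/\theta)^{J-j}\xi$. In particular, $\nu(\Gamma_0)\ge1-\theta$.

Call a state $(v,x)$ *good* if $x_{\chi(v)}$ is live and $v\in\Gamma_j$, where $j$ is the number of walking steps taken so far. Also call the initial state and the states of $A$ good. Every good nonfinal state moves to a good state with probability at least $1-\theta$:

- The start step fails with probability $\nu(V\setminus\Gamma_0)\le\theta$.
- A drawing step fails with probability $\theta/2$.
- A walking step fails only if its arc is violated or ends outside $\Gamma_{j+1}$, or if coordinate $\chi(v)$ is resampled. The total probability is at most $\theta/2+\theta/2$.
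- The end step never fails.

By Lemma 4.3(ii) and backward induction, $F_z$ is $(k-1)$-true for every good state $z$. □

### 5.4 Soundness

**Lemma 5.3.** *If the game has value at most $\delta$ and $F$ is $2$-true under $A$, then $|A|>L\kappa$.*

*Proof.* Call a state $z$ *true* if $F_z$ is $2$-true under $A$. By Lemma 4.3(i), a true nonfinal state moves to a true state with probability greater than $\theta$. Let $f_{j,v}(x)\in\{0,1\}$ indicate whether $(v,x)$ is true after all drawing steps and $j$ walking steps. Put

$$V_j=\{v:\mathbb Ef_{j,v}\ge\mu_j\}.$$

We prove by induction that $\nu(V_j)\ge\alpha_j$ for $0\le j\le J$.

The initial state is true, so the vertices whose state is true after the start step have $\nu$-measure at least $\theta$. From each of them, the drawing steps reach a true state with probability at least $\theta^t$, and they produce a uniform $x\in\Omega^R$. Hence $\nu(V_0)\ge\theta=\alpha_0$.

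Now assume $\nu(V_j)\ge\alpha_j$ for some $j<J$. Let $\varphi_w=f_{j+1,w}$ for $w\notin V_{j+1}$, and let $\varphi_w=0$ for $w\in V_{j+1}$. Define

$$g_v(y)=\mathop{\mathbb E}_{d=(v,w)}\varphi_w(y^d),$$

where $d$ is a uniform arc leaving $v$. Then $0\le g_v\le1$ and $\mathbb Eg_v\le\mu_{j+1}$. Call $v$ *exposed* if at least a $\theta/2$ fraction of its outgoing arcs end in $V_{j+1}$. Call $v$ *influential* if $\mathrm{Inf}^{\le D}_{a_v}(g_v)>\tau$ for some label $a_v$.

*Step 1: every vertex of $V_j$ is exposed or influential.* Suppose that $v\in V_j$ is not exposed. Whenever $f_{j,v}(x)=1$, we have

$$\theta<\Pr[(v,x)\text{ moves to a true state}]\le\theta/2+T_\rho g_v(x).$$

Hence $\|T_\rho g_v\|_2^2\ge\theta^2\mu_j/4$. If $v$ were not influential, Fact 5.1 would give

$$\|T_\rho g_v\|_2^2\le\mu_{j+1}^{1/\gamma}+\zeta\le\frac{\theta^2\mu_j}8+\frac{\theta^2\mu_j}{16},$$

which is a contradiction.

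*Step 2: few vertices are influential.* Let $I$ be the set of influential vertices. For each $w$, let $B_w=\{b:\mathrm{Inf}^{\le D}_b(\varphi_w)\ge\tau/2\}$, so that $|B_w|\le2D/\tau$. For $v\in I$, convexity gives

$$\mathop{\mathbb E}_{d=(v,w)}\mathrm{Inf}^{\le D}_{\pi_d(a_v)}(\varphi_w)>\tau .$$

Thus at least a $\tau/2$ fraction of the arcs $d=(v,w)$ leaving $v$ satisfy $\pi_d(a_v)\in B_w$.

Label each vertex $v$ independently, taking $a_v$ with probability $1/2$ and a uniform element of $B_v$ otherwise. Use an arbitrary label when the choice is undefined. Each of the arcs above is satisfied with probability at least $\tau/(8D)$. Therefore $\delta\ge\nu(I)\tau^2/(16D)$, which gives $\nu(I)\le\alpha_J/2\le\alpha_j/2$.

*Step 3: counting.* By Steps 1 and 2, the exposed vertices have measure at least $\alpha_j/2$. The head of a uniform arc has distribution $\nu$, so

$$\nu(V_{j+1})\ge\frac\theta2\cdot\frac{\alpha_j}2=\alpha_{j+1}.$$

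This completes the induction.

Finally, if $f_{J,v}(x)=1$, then more than $\theta\deg(v)$ arcs $d$ leaving $v$ have $(d,x)\in A$. By (3) and the choice of $t$,

$$|A|\ge\theta\alpha_J\mu_J|\vec E||\Omega|^R\ge\theta\alpha_Jc_0\,\rho^{-t/2}\kappa>L\kappa .\qquad\square$$

*Proof of Theorem 2.2.* Let $\Lambda=2^{36}k^7$ and $L=3C\Lambda$. Build $F$ with the spreaders of Lemma 4.4, and sample $X$ by Lemma 4.2 with $m=|F|+1$. Both samples succeed with probability greater than $2/3$. In that case, Lemmas 5.2, 5.3 and 4.1 show that $(G(F,X),q,3M\kappa)$ is an instance of $\mathrm{Gap}(k,2,C)$ of the correct type. Every gate has $k$ children, so every degree is $k$ or $k+1$.

Now take $k=\Delta-1$. On a YES instance, an algorithm with ratio smaller than $k/2$ returns a community of minimum degree greater than $2$, so it solves the gap problem. Lemma 3.1 attains ratio $k/2=(\Delta-1)/2$. □

## 6 A DETERMINISTIC REDUCTION

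In this section we prove Theorem 2.3. We replace both random gadgets by explicit ones, at the price of a larger $s$.

For every square $m$, the Margulis–Gabber–Galil expander is an $8$-regular multigraph on $m$ points, given by eight explicit permutations. Its nontrivial eigenvalues have absolute value at most $5\sqrt2<8^{0.95}$ [7, Section 8]. For $k=8^i$, composing $i$ of these permutations in all possible ways gives $\sigma_1,\dots,\sigma_k$. The expander mixing lemma [7] then gives, for all $S,T\subseteq[m]$,

$$e(S,T)\le\frac{k|S||T|}{m}+k^{0.95}\sqrt{|S||T|}. \tag{4}$$

**Lemma 6.1.** *Let $k$ be a sufficiently large power of $8$, and let $s=\lceil2k^{0.96}\rceil$. For every square $m$, the graph $X(\sigma)$ is a $(k,s,k^2)$-anchor. For every $m'\ge1$, a $(k,s,1/(4k))$-spreader on $m'$ variables can be constructed in time $(km')^{O(1)}$.*

*Proof.* For a supported set $Z$, take $S,T$ as in (1) and let $z=\max\{|S|,|T|\}$. By (1) and (4), $sz\le kz^2/m+k^{0.95}z$. Hence $|Z|\ge z\ge m/k=M/k^2$.

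For the spreader, choose a square $m\in[m',4m']$ and a map $\psi:[m]\to[m']$ whose fibers have at most four points. Take the complete $k$-ary tree of depth $t=\lceil50\log_km\rceil+1$. Place an arbitrary point of $[m]$ at its root. If a node holds $p$, its $j$-th child holds $\sigma_j(p)$. A leaf holding $p$ carries the variable $\psi(p)$. The tree has at most $k^2m^{50}$ leaves.

Suppose that the root is $s$-true under $B$. Let $S_i$ be the set of points held by $s$-true nodes at depth $i$. Then $|S_0|=1$ and $e(S_i,S_{i+1})\ge s|S_i|$. One of the two terms in (4) must be at least $s|S_i|/2$, so

$$|S_{i+1}|\ge\min\{sm/(2k),\ k^{0.02}|S_i|\}.$$

Since $k^{0.02t}\ge m$, we get $|S_t|\ge sm/(2k)>m/k$. As $\psi(S_t)\subseteq B$, it follows that $|B|>m'/(4k)$. □

*Proof of Theorem 2.3.* Apply Fact 4.5(b) with $c_2=300c$, and let $N$ be the size of the instance. We may assume that $N$ is large. Let $k$ be the least power of $8$ with $k\ge(\log N)^{40c}$, and let $C=k$.

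Run the reduction of Section 4.4 with the gadgets of Lemma 6.1 and single gates for OR. Here $\theta=1/(4k)$ and $\Lambda=k^2$, so (2) reads $\delta<1/(3072k^7)$. This holds for $\delta=2(\log N)^{-300c}$, where the factor $2$ accounts for regularization. We obtain, in deterministic polynomial time, an instance of $\mathrm{Gap}(k,s,k)$ with $n\le N^{O(1)}$.

For large $N$,

$$k\ge k/s\ge k^{0.03}\ge(\log N)^{1.2c}>(\log n)^c .$$

An algorithm as in the theorem therefore always returns a community with at most $kh$ vertices. Its minimum degree exceeds $s$ on YES instances and is at most $s$ on NO instances. Such an algorithm would give $\mathrm P=\mathrm{NP}$. □

## 7 CONCLUSION

We strengthened the NP-hardness of size-bounded community search to a gap of $k$ versus $2$ for every fixed $k\ge3$, under randomized reductions. Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we also determined the best ratio for $\ell=1$ at every fixed maximum degree $\Delta\ge4$.

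Two questions remain. First, our deterministic reduction gives every polylogarithmic factor but not the bound $2$ on negative instances, because we know no explicit substitute for the anchors of Lemma 4.2. Second, our matching algorithm assumes $\ell=1$. For general $\ell$ the lower bound $(\Delta-1)/2$ still holds under the same assumptions, but the evident algorithm achieves only $\Delta-1$.
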